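# An exponential worst-case effect of dimensionality on the Nelder–Mead simplex method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard Nelder–Mead method is studied on $f(\mathbf x)=\mathbf x^{\mathrm T}\mathbf x$ in $\mathbb R^n$, starting from a nondegenerate simplex that has the minimizer as a vertex. Han and Neumann proved convergence in this setting under two hypotheses on the steps taken. We show, without these hypotheses, that the size of the simplex is halved within a number of iterations depending only on $n$. Our main result is that, in the worst case, this number exceeds $2^{n/73}$ for all sufficiently large $n$.

*Keywords:* Nelder–Mead method; Effect of dimensionality; Convergence; Worst-case complexity

*AMS Subject Classification:* 90C56; 90C60; 65K05

## 1. Introduction

The simplex method of Nelder and Mead [11] attempts to solve the problem

$$\min f(\mathbf x),\qquad f:\mathbb R^n\to\mathbb R,$$

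by comparing function values. Lagarias *et al.* [9] show that, for strictly convex functions with bounded level sets, it converges when $n=1$ and its simplex diameters tend to zero when $n=2$. McKinnon [10] gives strictly convex functions of two variables on which it converges to a non-minimizer. Lagarias *et al.* [8] prove that the planar method without expansions converges for $C^2$ functions with positive definite Hessian and bounded level sets. Galántai [3] obtains conditional convergence results from infinite matrix products.

Han and Neumann [5] examine the role of the dimension for $f(\mathbf x)=\mathbf x^{\mathrm T}\mathbf x$, with one initial vertex at the origin. Their Theorem 3.3 states that the simplices converge to the origin if every new vertex becomes the second best one and infinitely many contractions occur. Using ref. [6], they also show that the characteristic roots governing repeated contractions tend to 1 in modulus as $n\to\infty$.

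Later estimates do not cover the reflection steps of the original method. Gao and Han [4] prove a descent property of expansions and contractions on uniformly convex functions. Cao *et al.* [1] obtain complexity bounds polynomial in $n$ for a regular simplex method that accepts a reflection only after a sufficient decrease test.

In this paper we remove both hypotheses from the theorem of Han and Neumann and obtain linear convergence, uniformly in the initial simplex (Theorem 3.2). We then prove that, in the same setting, the worst-case number of iterations needed to halve the simplex grows at least exponentially with $n$ (Theorem 3.3). The cause is an exponentially long run of reflections from a nearly regular simplex. We know of no earlier superpolynomial lower bound in this setting. The idea of following a path by its own reversal comes from the linear programming example of Klee and Minty [7].

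Section 2 recalls the method, Section 3 contains the results and proofs, and Section 4 discusses their scope.

## 2. The Nelder–Mead simplex method

We use the version in ref. [5], with the standard parameters. All simplices are nondegenerate. Sort the vertices so that $f_0\le\dots\le f_n$, where $f_i=f(\mathbf v_i)$, breaking ties in any way. Put

$$\bar{\mathbf v}=\frac1n\sum_{i<n}\mathbf v_i,\qquad \mathbf v(\tau)=\bar{\mathbf v}+\tau(\bar{\mathbf v}-\mathbf v_n),\qquad f_{\rm r}=f(\mathbf v(1)).$$

ONE ITERATION

1. *Reflection.* If $f_0\le f_{\rm r}<f_{n-1}$, replace $\mathbf v_n$ by $\mathbf v(1)$.
2. *Expansion.* If $f_{\rm r}<f_0$, replace $\mathbf v_n$ by $\mathbf v(2)$ if $f(\mathbf v(2))<f_{\rm r}$, and by $\mathbf v(1)$ otherwise.
3. *Outside contraction.* If $f_{n-1}\le f_{\rm r}<f_n$ and $f(\mathbf v(\frac12))<f_{\rm r}$, replace $\mathbf v_n$ by $\mathbf v(\frac12)$.
4. *Inside contraction.* If $f_{\rm r}\ge f_n$ and $f(\mathbf v(-\frac12))<f_n$, replace $\mathbf v_n$ by $\mathbf v(-\frac12)$.
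5. *Shrink.* Otherwise, move every vertex halfway to $\mathbf v_0$.

Shrinks do not occur when $f$ is strictly convex [9, Lemma 3.5].

## 3. The effect of dimensionality

Throughout this section,

$$f(\mathbf x)=\mathbf x^{\mathrm T}\mathbf x,\qquad S_0=[\mathbf 0,\mathbf v_1,\dots,\mathbf v_n].\tag{1}$$

The origin remains the best vertex, so every step is a reflection or a contraction. The oriented length $\sigma(S_k)$ is the largest norm of a vertex of the $k$th simplex. It is nonincreasing in $k$.

**Definition 3.1.** The rate of convergence [5] is $\rho(S_0,n)=\limsup_k(\sigma(S_k)/\sigma(S_0))^{1/k}$. The *halving time* $N(n)$ is the least $N$ such that $\sigma(S_N)\le\sigma(S_0)/2$ for every $S_0$ as in (1) and every way of breaking ties.

**Theorem 3.2.** *For every $n$, the halving time $N(n)$ is finite. For problem (1),*

$$\sigma(S_k)\le2^{-\lfloor k/N(n)\rfloor}\sigma(S_0),\qquad 2^{-1/n}\le\rho(S_0,n)\le2^{-1/N(n)}<1.$$

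**Theorem 3.3.** *There is an absolute constant $n_0$ with the following property. For $n\ge n_0$ and $0<\varepsilon<1$, the simplices in (1) contain a nonempty open set on which all edge lengths lie in $(1-\varepsilon,1+\varepsilon)$, the first $\lceil2^{n/73}\rceil$ iterations are reflections, and $\sigma(S_k)>(1-\varepsilon)\sigma(S_0)$ throughout these iterations. In particular,*

$$N(n)>2^{n/73}.$$

### 3.1 Recurrence formulas

Put $q=1+2/n$, so that $n+1=(q+1)/(q-1)$. We consider reflections of arbitrary nonzero vertices, whether or not the algorithm would choose them. If $\mathbf m$ is the centroid of all $n+1$ vertices, reflecting $\mathbf v$ gives

$$\mathbf v'=(q+1)\mathbf m-q\mathbf v,\qquad \mathbf m'=q\mathbf m-(q-1)\mathbf v.\tag{2}$$

This map is an involution. Since $\mathbf v'+\mathbf v=\mathbf m'+\mathbf m$ and $\mathbf v'-\mathbf v=(n+1)(\mathbf m'-\mathbf m)$, every quadratic form $g$ satisfies

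$$g(\mathbf v')-g(\mathbf v)=(n+1)\bigl(g(\mathbf m')-g(\mathbf m)\bigr).\tag{3}$$

The rest of this subsection is needed only for Theorem 3.3.

Fix a *height* $h$ with $8h+2\le n$. Call $8h$ of the nonzero vertices *active*; the others will not move. Arrange the active vertices in four *branches* $b=0,1,2,3$, each with *levels* $1,\dots,h$. Level $i$ holds an *entry* $\mathbf a_i$ and an *exit* $\mathbf e_i$. We omit the branch index when it is clear.

A *sweep of depth $d$* on a branch reflects

$$\mathbf a_1,\dots,\mathbf a_d,\mathbf e_d,\dots,\mathbf e_1$$

in this order. The image of $\mathbf a_i$ becomes the new exit of level $i$, and the image of $\mathbf e_i$ the new entry. Repeating a sweep undoes it, reflection by reflection.

A linear functional can take arbitrary values at the active vertices and at $\mathbf m$, because some nonzero vertex is inactive. By (2), these values determine its values at all later active vertices. We use two families of functionals.

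A *static* functional $y$ is given by a number $\mu_0$ common to all branches, and numbers $\mu_1,\dots,\mu_h$ for each branch:

$$y(\mathbf m)=(q-1)\mu_0,\qquad y(\mathbf a_i)=q\mu_{i-1}-\mu_i,\qquad y(\mathbf e_i)=q\mu_i-\mu_{i-1}.$$

Setting one parameter to 1 and the others to 0 gives a basis $y_0$, $y_{b,i}$.

A *wave* $x$ is given by its *state*, which consists of *amplitudes* $\xi_1,\dots,\xi_h$ and an *output* $u$ for each branch. Let $M$ be the sum of the four outputs. The *input* of a branch is $U=M-u$. With

$$w_i=q^{2i}-q^{2i-2},\qquad r_i=u-\sum_{j\le i}w_j\xi_j,$$

the values of the wave are

$$x(\mathbf m)=\frac M{q+1},\qquad x(\mathbf a_i)=q^{-i}(q^{2i}\xi_i+r_i),\qquad x(\mathbf e_i)=q^{i-1}\xi_i.\tag{4}$$

In particular, if $\xi_1=\dots=\xi_i=A$, then $x(\mathbf a_i)=q^{-i}(A+u)$.

For a function $F$ on the vertices, let $G(F)$ and $D(F)$ be the changes that a sweep causes in $\sum_i(F(\mathbf a_i)+F(\mathbf e_i))$ and $\sum_i(F(\mathbf a_i)-F(\mathbf e_i))$ on its branch. We write $\Delta$ for the change in any other quantity.

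**Lemma 3.4.** *A sweep of depth $d$ preserves every static functional. It takes waves to waves, and the only changes of state are, on its own branch,*

$$\xi_i'=U-\xi_i\quad(i\le d),\qquad u'=u+\sum_{i\le d}w_i(U-2\xi_i).\tag{5}$$

*For waves $x,\tilde x$ and a static functional $y$,*

$$(q^2-1)G(x\tilde x)=\Delta(M\tilde M),\qquad (q^2-1)D(x\tilde x)=\Delta(u\tilde u),\qquad G(yx)=\mu_0\Delta u.\tag{6}$$

*Proof.* By (2) and induction, after $\mathbf a_1,\dots,\mathbf a_i$ have been reflected,

$$y(\mathbf m)=(q-1)\mu_i,\qquad (q+1)x(\mathbf m)=q^iU+q^{-i}r_i.$$

At the image of $\mathbf a_i$, the two functionals have values $q\mu_i-\mu_{i-1}$ and $q^{i-1}(U-\xi_i)$.

The state (5) has the same $U$, and the same $r_i$ for $i\ge d$, as the old state. A half-sweep from it therefore reaches the same value at $\mathbf m$ and produces the old exit values. Read backwards, this is the second half of the actual sweep. This proves (5), and the same reasoning applies to $y$.

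The first and third identities in (6) follow from (3). For the second, sum

$$(q^2-1)\bigl(x(\mathbf a_i)^2-x(\mathbf e_i)^2\bigr)=q^{2-2i}r_{i-1}^2-q^{-2i}r_i^2$$

over $i$, use $r_0=u$ and $\Delta r_h=0$, and polarize. ∎

Let $z_{b,i}$ be the state with zero outputs whose only nonzero amplitudes are $\xi_i=1/w_i$ and, if $i<h$, $\xi_{i+1}=-1/w_{i+1}$ on branch $b$. A sweep of depth $i$ on branch $b$ gives it output $-2$. Every other sweep takes it to $\pm z_{b,i}$. Both $y_{b,i}$ and $z_{b,i}$ are nonzero at the two vertices of level $i$ of branch $b$, and vanish at active vertices outside levels $i,i+1$ of that branch.

### 3.2 Convergence

**Lemma 3.5.** *For problem (1), the number of consecutive reflections is at most a constant $L(n)$.*

*Proof.* Label the nonzero vertices $1,\dots,n$, and let each image inherit its label. A word in these labels prescribes reflections, and hence centroids $\mathbf m_0,\mathbf m_1,\dots$. Call a finite word *descending* if some quadratic form strictly decreases along its centroids. Any two labelled simplices with a vertex at $\mathbf 0$ are related by an invertible linear map, so this property does not depend on the simplex. It therefore passes to blocks of consecutive letters. By (3), every run of accepted reflections gives a descending word.

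Suppose descending words have unbounded length. Then the set $\Omega$ of infinite words with all prefixes descending is nonempty, compact and shift invariant. Let $\mathcal K$ be the compact set of labelled regular simplices with unit edges and a vertex at $\mathbf 0$. Performing the first reflection and shifting the word defines a continuous map of $\mathcal K\times\Omega$ into itself.

By Birkhoff's recurrence theorem [2, Chapter 1], a continuous self-map of a nonempty compact metric space has a point whose orbit returns arbitrarily close to it infinitely often. For such a point, $\mathbf m_{k_j}\to\mathbf m_0$ along some sequence $k_j\to\infty$.

Let $\mathcal A$ be the span of the matrices $A_k=\mathbf m_k\mathbf m_k^{\mathrm T}-\mathbf m_{k+1}\mathbf m_{k+1}^{\mathrm T}$. For each $K$, some linear functional of norm 1 on $\mathcal A$ is positive at $A_0,\dots,A_K$. A limit of these functionals is nonzero on $\mathcal A$ and nonnegative at every $A_k$. It gives a quadratic form $g$ for which $g(\mathbf m_k)$ is nonincreasing and not constant. This contradicts $\mathbf m_{k_j}\to\mathbf m_0$. ∎

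*Proof of Theorem 3.2.* We use the Lyapunov function of ref. [5], written as $\Psi=\sum_{i<j}\|\mathbf v_i-\mathbf v_j\|^2$. It satisfies $\sigma^2\le\Psi\le n(n+1)\sigma^2$. Replacing $\mathbf v_n$ by $\mathbf v(\tau)$ decreases it by $n(1-\tau^2)\|\mathbf v_n-\bar{\mathbf v}\|^2$.

At a contraction, $f_{\rm r}\ge f_{n-1}$, so

$$\|\mathbf v_n-\bar{\mathbf v}\|^2=\frac{f_n+f_{\rm r}}2-\|\bar{\mathbf v}\|^2\ge\frac{\sigma^2+f_{n-1}}2-\Bigl(1-\frac1n\Bigr)^2f_{n-1}\ge\frac{\sigma^2}{2n}.$$

The last inequality holds at $f_{n-1}=0$ and at $f_{n-1}=\sigma^2$, hence in between. Thus a contraction multiplies $\Psi$ by at most $1-3/(8n(n+1))$, and a reflection preserves it. It follows that

$$J=\bigl\lceil\tfrac83n(n+1)\ln(4n(n+1))\bigr\rceil$$

contractions suffice to halve $\sigma$. Hence $N(n)\le J(L(n)+1)$, which gives the upper bounds.

Each step multiplies the volume by 1 or $1/2$. Therefore $\sigma(S_k)^n\ge n!\operatorname{vol}S_k\ge2^{-k}n!\operatorname{vol}S_0$, and $\rho\ge2^{-1/n}$. ∎

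### 3.3 Long runs of reflections

A *program* $W$ is a finite sequence of sweeps that begins and ends on branch 3, with consecutive sweeps on different branches. Its reversal is denoted by $W^{-1}$.

Let $V(W)$ consist of all active vertices present at some time during $W$, together with two further exits at each level of branch 0:

- the *opening exit*, which a sweep of depth $h$ just before $W$ would have removed;
- the *closing exit*, which a sweep of depth $h$ just after $W$ would create.

A wave has value $q^{i-1}(U-\xi_i)$ at these exits, computed at the start and at the end of $W$, respectively. Vertices created by different reflections count as different elements of $V(W)$.

Let $E$ be the sequence of sweeps of depth $h$ on branches $0,1,2,3,0$. In $E^{-1}WE$, every element of $V(W)$ is both created and removed. This defines the *creation order* and the *removal order* on $V(W)$.

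An *even form* is a sum of products of two waves and products of two static functionals. An *odd form* is a sum of products of a static functional and a wave. Both are quadratic forms on $\mathbb R^n$.

**Definition 3.6.** A program is *good* if there are an even form $P$ and an odd form $Q$ such that, on $V(W)$, the form $T=Q+P$ strictly increases in removal order and $T^*=Q-P$ strictly increases in creation order.

The form $T$ will make the algorithm follow $W$. The form $T^*$ is kept so that $W$ can also be run backwards.

**Lemma 3.7.** *At any height, a single sweep of depth 1 on branch 3 is a good program.*

*Proof.* It suffices to show that every function on $V(W)$ is the restriction of an even form and of an odd form.

At the four vertices of level 1 of branch 3, a wave takes the values $\xi$, $\xi'$, $q\xi+r_1/q$, $q\xi'+r_1/q$, with $\xi,\xi',r_1$ arbitrary. Any three of these are independent. Hence a product of two waves can be nonzero at any chosen one of the four and zero at the others. So can an odd product, since a static functional can vanish at both entries or at both exits. We can therefore fit this level.

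Fit the remaining levels $(b,i)$ in increasing order of $i$, adding $z_{b,i}x$ in the even case and $y_{b,i}x$ in the odd case. The wave $x$ can have arbitrary values on the level concerned. Indeed, $\xi_i$ and $u$ are free, and for $b=0$ the inputs before and after $W$ can be chosen independently through the output of branch 1 and the first amplitude of branch 3. ∎

**Proposition 3.8.** *There is an absolute constant $l_0$ with the following property. If $W$ is a good program of height $l\ge l_0$ and $8(l+9)+2\le n$, then there is a sequence $R$ of sweeps such that $W'=WRW^{-1}$ is a good program of height $l+9$.*

The proof occupies Sections 3.4 and 3.5.

*Proof of Theorem 3.3.* Start from Lemma 3.7 at height $l_0$ and apply Proposition 3.8 a total of $\lfloor(n-2-8l_0)/72\rfloor$ times. Each application more than doubles the length. For large $n$ we obtain a good program $W$ with more than $2^{n/73}$ reflections.

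Run $W$ on a regular simplex $S$ with unit edges and a vertex at $\mathbf 0$. The simplex stays regular, so all active vertices have norm 1.

There are at least two nonzero inactive vertices. Let $\lambda_j$ be their coordinate functionals in the basis formed by the nonzero vertices of $S$, and put $H=\sum_{i<j}(\lambda_i-\lambda_j)^2$. Each $\lambda_i-\lambda_j$ vanishes at the initial active vertices and at the centroid. Thus $H=0$ on $V(W)$, whereas $H\ge1$ at the nonzero inactive vertices. Set

$$g(\mathbf x)=\mathbf x^{\mathrm T}\mathbf x-\theta\bigl(T(\mathbf x)+KH(\mathbf x)\bigr).$$

Choose $K$ large and then $\theta>0$ small. Then $g$ is positive definite, is smaller at the inactive vertices than anywhere on $V(W)$, and strictly decreases in removal order.

At each step, the vertex reflected by $W$ is therefore the unique worst vertex for $g$. The next vertex removed in $WE$ is never the one just created. Hence the new value is below the previous second worst value, and the algorithm accepts the reflection.

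Write $g(\mathbf x)=\|B\mathbf x\|^2$ with $B$ symmetric positive definite. The method applied to $f$ from $S_0=BS$ then performs $W$. As $\theta\to0$ we have $B\to I$, which gives the assertions about edges and $\sigma$. Only finitely many strict inequalities are involved, so they persist on an open set. ∎

### 3.4 The connecting sweeps

Put $h=l+9$. The sequence $R$ has nine *rounds*, each sweeping every branch once:

| Round | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Order of branches | 0123 | 0123 | 0123 | 0123 | 2301 | 0132 | 3210 | 3210 | 3210 |
| Depth minus $l$ | 1 | 2 | 3 | 4 | 5 | 6 | 9 | 8 | 7 |

Number its sweeps $k=1,\dots,36$, with branches $b_k$ and depths $d_k$. Then $W'=WRW^{-1}$ is a program.

Levels $i\le l$ are *low*, and the others are *high*. The *low state* of a wave consists of its low amplitudes and its outputs. During $W$ and $W^{-1}$ it evolves as at height $l$, and the high amplitudes do not change.

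The set $V(W')$ contains two copies of $V(W)$, namely $V_1$ from $W$ and $V_2$ from $W^{-1}$. Every other element is present during $R$ or is a high opening or closing exit. Note that the low exits created by sweep 1 belong to $V_1$, and those created by sweep 32 belong to $V_2$.

Let $x$ be a wave on $W$. A wave on $W'$ agrees with $x$ on $V_1$ if its low state at the start of $R$ is the final state of $x$. It agrees with $x$ on $V_2$ if the same holds at the end of $R$.

Let $\varphi_k$ and $\psi_k$ be the waves whose state is $z_{b_k,d_k}$ just before and just after sweep $k$, respectively. The depths on each branch are distinct and exceed $l$. Thus $\varphi_k$ has state $\pm z_{b_k,d_k}$ at all earlier times, and $\psi_k$ at all later times.

Call the output left by sweep $k$ on its branch the $k$th *control*. Call a low state *flat* if its amplitudes are constant on each branch.

**Lemma 3.9.**

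*(a) The low state at the start of $R$ and the 36 controls can be prescribed arbitrarily, and they determine the wave. If the initial low state, the inputs and the controls of some branch all vanish, then the state of that branch vanishes throughout $R$. The same statements hold with time reversed.*

*(b) Given the low state at the start of $R$, the sum of the low states at the two ends of $R$ can be made any flat state.*

*(c) On any one low level of one branch, arbitrary values at the vertices outside $V_1\cup V_2$ are taken by a wave with zero low state at both ends of $R$.*

*Proof.* (a) The initial states of the $\varphi_k$ form a basis of the states with zero low part. The first nonzero control of $\varphi_k$ is the $k$th, so the system for the controls is triangular. The same argument applies to a single branch with zero inputs. For reversed time, use the $\psi_k$.

(b) The nine sweeps on branch $b$ take each low amplitude $\xi_i$ to $C^b-\xi_i$, where $C^b$ is the alternating sum of their inputs. The last four controls set the final outputs. It remains to adjust the $C^b$.

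For $1\le k\le4$, add 1 to control $k$ and subtract 1 from control $k+1$. This alters only the inputs of sweeps $k+1$ and $k+4$, so it changes $C^b$ by $\pm1$ on two cyclically adjacent branches. Also, control 15, on branch 2, affects only one input, on branch 3. Control 19, on branch 0, affects only one input, on branch 1.

Any three branches form a path of two cyclically adjacent pairs, one of which is $\{0,1\}$ or $\{2,3\}$. The changes just described therefore adjust their three numbers $C^b$ arbitrarily, without altering the inputs or controls of the fourth branch. This proves (b).

(c) Start from the zero low state and set the last four controls to zero. By (4), it suffices to prescribe the output and the common low amplitude $A_j$ of the given branch $b$ after rounds $j=1,\dots,8$, with $A_1=A_8=0$ if $b=0$. The outputs are controls. The amplitudes require input $A_{j-1}+A_j$ in round $j$, where $A_0=A_9=0$.

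For $b=0$, the first and ninth inputs are zero, as required. Set the other inputs of rounds 1–8 successively, each by the control of the immediately preceding sweep. For $b\ne0$, set the ninth input by control 32. Finally, make the numbers $C$ of the other three branches zero as in (b). ∎

Write $G_k,D_k$ for the quantities $G,D$ of sweep $k$. A form is *local at $(b,i)$* if:

- it vanishes on $V_1\cup V_2$;
- it vanishes at all vertices present during $R$ outside levels $i,i+1$ of branch $b$;
- all its $G_k$ vanish and, if it is even, all its $D_k$ vanish.

For a high level $(b,i)$, exactly one sweep has branch $b$ and depth $i$. The four vertices that it removes and creates at level $i$ are the *turning vertices* of that level.

**Lemma 3.10.** *On a high level $(b,i)$, prescribe values at the vertices present during $R$, with zeros at the turning vertices. These values are taken by an even form and by an odd form, each local at $(b,i)$.*

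*Proof.* Let $j<j'$. The product $\psi_j\varphi_{j'}$ vanishes on $V_1\cup V_2$. Between any two sweeps one factor has all outputs zero, so all its $G_k$ and $D_k$ vanish by (6).

Suppose $j$ lies in rounds 1–6. No sweep up to $j$ reaches level $d_{j'}$ of branch $b_{j'}$, so $\varphi_{j'}$ vanishes at every vertex these sweeps remove. All other vertices of $R$ are present at some time after sweep $j$, when $\psi_j$ has state $\pm z_{b_j,d_j}$. Hence the product is local at $(b_j,d_j)$.

If $j$ lies in rounds 7–9, no sweep from $j'$ onwards reaches level $d_j$ of branch $b_j$. The reversed argument shows that the product is local at $(b_{j'},d_{j'})$.

Now let sweep $k$ have branch $b$ and depth $i$. If $k$ lies in rounds 1–6, the non-turning vertices are those created at level $i$ by later sweeps $k'$ on $b$, and $k'-1>k$. Both $\varphi_{k'-1}$ and $\varphi_{k'}$ vanish on this level before sweep $k'$. By (4) and (5), the first is nonzero at the new exit, while the second is zero at the new exit and nonzero at the new entry. These waves thus form a triangular system in creation order. Multiply them by $\psi_k$ for even forms and by $y_{b,i}$ for odd forms. Both multipliers are nonzero at the vertices concerned.

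If $k$ lies in round 7, there are no non-turning vertices. If it lies in round 8 or 9, they are the vertices removed at level $i$ by earlier sweeps $k'$ on $b$ in rounds 7 and 8. The reversed argument applies to $\psi_{k'+1}$ and $\psi_{k'}$, multiplied by $\varphi_k$ or $y_{b,i}$. ∎

**Lemma 3.11.** *Every function on $V(W')$ supported on the high opening and closing exits is the restriction of an even form and of an odd form.*

*Proof.* We first treat the closing exits. Let $\pi$ be the wave with zero low state at the start of $R$ whose controls 33 and 34 are $-1$ and $1$, the others being zero. By Lemma 3.9(a), it vanishes on branches 0 and 1 during $R$. At the end of $R$ its outputs are $(0,0,1,-1)$, and its low amplitudes are $-1$ on branch 2 and zero elsewhere.

We claim that its input on branch 0 is nonzero at the end of $W^{-1}$. Since $n\ge3$, the rational number $q$ is not an integer, so $|q|_p>1$ for some $p$-adic absolute value. We show that, after each sweep of $W^{-1}$, the new output strictly exceeds all other outputs and all low amplitudes in $|\cdot|_p$.

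The first sweep is on branch 3 and leaves output $q^{2d}-2$, where $d$ is its depth. All the other numbers are then $0$ or $\pm1$. At each later sweep, $|U|_p$ equals the absolute value of the preceding sweep's output. Since $|w_i|_p=|q|_p^{2i}$, formula (5) gives $|u'|_p=|q|_p^{2d}|U|_p$, while the changed amplitudes have absolute value $|U|_p$. This completes the induction. The last sweep is on branch 3, and the claim follows.

Thus $\pi$ is nonzero at every high closing exit and zero at all opening exits. The products $y_{0,i}\pi$, $i>l$, form a triangular system and settle the odd case.

For the even case, let $x$ have zero low state at the start of $R$. In round $j$, give it control $t_j$ on branch 0, control $-t_j$ on branch 1, and zero controls on the other branches. Branches 0 and 1 are adjacent in every round, so $x$ vanishes on branches 2 and 3 during $R$. We need the time-reversed version $\hat x$ of this wave, which has zero low state at the end of $R$. The product $\hat x\pi$ is supported on the high closing exits, where $\hat x$ has values $-q^{i-1}\xi_i$. It remains to show that these nine amplitudes are arbitrary.

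We check this for the initial high amplitudes of $x$ on branch 0; the argument for $\hat x$ is identical. Suppose they vanish and $t_1=\dots=t_{j-1}=0$. Then branch 0 has zero state before round $j$, so $t_j=(q^{2d}-1)U$ with $U\in\{0,-t_j\}$. This forces $t_j=0$. The linear map from the nine numbers $t_j$ to the nine amplitudes is therefore bijective.

For the opening exits, reverse time. The argument is unchanged, because $R^{-1}$ also ends with the order 3210 and has branches 0 and 1 adjacent in every round. ∎

### 3.5 Doubling a good program

Let $P,Q,T,T^*$ belong to the good program $W$. A *schedule* is a pair of functions $T',T'^*$ on $V(W')$, strictly increasing in removal and creation order respectively, such that for some constant $c$

$$(T',T'^*)=(T,T^*)\ \text{on }V_1,\qquad (T',T'^*)=(c-T^*,\,c-T)\ \text{on }V_2.$$

In both orders $V_1$ precedes $V_2$. The orders induced on $V_1$ are those of $W$, and on $V_2$ they are reversed and interchanged. For large $c$ the prescribed values are thus increasing and can be extended to the other vertices, so schedules exist.

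Put $P'=(T'-T'^*)/2$ and $Q'=(T'+T'^*)/2$. Then $(P',Q')$ equals $(P,Q)$ on $V_1$ and $(P,c-Q)$ on $V_2$. We seek a schedule for which $P'$ is an even form and $Q'$ is an odd form. For $P'$ we will need

$$\sum_kG_k(P')=0,\qquad \sum_{k:\,b_k=b}D_k(P')=0\quad(b=0,1,2,3).\tag{7}$$

To state the condition on $Q'$, write $Q=y_0x_0+\sum_{b,\,i\le l}y_{b,i}x_{b,i}$ with waves $x_0,x_{b,i}$. Continue $x_0$ through $R$, choosing the controls so that $\Delta u=G_k(Q')$ in sweep $k$. The sum $\eta_0$ of its low states at the two ends of $R$ is flat. Let $C^b$ and $U^b$ be the amplitudes and inputs of $\eta_0$. We will need

$$\delta^b:=2C^b-U^b=0\qquad(b=0,1,2,3).\tag{8}$$

**Lemma 3.12.** *There is an absolute constant $l_0$ such that, for $l\ge l_0$, some schedule satisfies (7) and (8).*

*Proof.* An *instant* is a moment between two reflections, and instant $k$ is the end of sweep $k$. Take instants $s$ and $t$ with $5\le s\le35$ and $1\le t\le31$. The *move* $(s,t)$ adds $\lambda\ge0$ to $T'$ at all vertices removed after $s$, and adds $\lambda$ to $T'^*$ at all vertices created after $t$. The result is a schedule, with $c+\lambda$ in place of $c$.

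The sums in (7) telescope to differences between the end and the start of $R$. Among the vertices present at the end, a move raises $P'$ by $\lambda/2$ at those created before $t$. Among those present at the start, it raises $P'$ by $\lambda/2$ at those removed after $s$. The other values at the two ends do not change.

Let $\tau_b$ be the midpoint of the sweep on branch $b$ in round 7. In units of $\lambda/2$, the moves $(28,\tau_b)$ and $(\tau_b,1)$ change the $D$-sum of branch $b$ by $-1$ and $+3$, and change no other $D$-sum. The moves $(28,28)$ and $(24,1)$ change the $G$-sum by $+8$ and $-24$, and change no $D$-sum. We can therefore arrange (7). Moves with $s\in\{28,32\}$ and $t\in\{1,\dots,8\}$ preserve it.

Increasing $G_k(Q')$ by 1 raises all later inputs of $x_0$ on the branches $b\ne b_k$ by 1. It therefore adds to $\delta$ the vector $\mathbf c_k$ whose component $b_k$ is zero and whose component $b\ne b_k$ is $-(-1)^\nu$, where $\nu$ is the number of later sweeps of $R$ on $b$. The vectors

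$$\mathbf c_1=(0,1,1,1),\quad \mathbf c_2=(-1,0,1,1),\quad \mathbf c_3=(-1,-1,0,1),\quad \mathbf c_4=(-1,-1,-1,0)$$

have determinant 1, and $\mathbf c_{k+4}=-\mathbf c_k$ for $k\le12$ and for $25\le k\le28$. Put $\mathbf B_t=\mathbf c_{t+1}+\dots+\mathbf c_{t+4}$. The vectors $\mathbf B_1,\dots,\mathbf B_8$ come in opposite pairs. They span $\mathbb R^4$, because $\mathbf B_t-\mathbf B_{t-1}=-2\mathbf c_t$ in this range. Hence $\mathbf 0$ is interior to their convex hull.

For integer $s$ and $t$, a move changes $\delta$ by $\frac\lambda2(\mathbf p_s+\mathbf p^*_t)$. Here $\mathbf p_s$ is the sum, over the active vertices present at $s$, of the vectors $\mathbf c_k$ of the sweeps that created them. Similarly, $\mathbf p_t^*$ is the sum, over those present at $t$, of the vectors of the sweeps that remove them. Thus

$$\mathbf p_{28}=2h\,\mathbf B_{24},\qquad \mathbf p_{32}=2(h-1)\mathbf B_{28}+2\mathbf B_{24}=-2(h-2)\mathbf B_{24},$$

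and some convex combination of these two vectors is zero. By combining the moves $(28,t)$ and $(32,t)$, we can add to $\delta$ any nonnegative multiple of $\mathbf p_t^*$.

For $1\le t\le8$, the low vertices contribute $2l\,\mathbf B_t$ to $\mathbf p_t^*$. The 72 high vertices contribute a vector independent of $l$ and $n$. For $l$ above an absolute constant, $\mathbf 0$ is therefore interior to the convex hull of $\mathbf p_1^*,\dots,\mathbf p_8^*$, and we can arrange (8). ∎

*Proof of Proposition 3.8.* Fix a schedule as in Lemma 3.12. We fit $P'$ by an even form and $Q'$ by an odd form.

*Step 1: the even form on $V_1\cup V_2$.* Extend the static functionals in $P$ by $\mu_i=0$ for $i>l$. By Lemma 3.9(b), extend each wave in $P$ so that its low states at the two ends of $R$ are opposite. The resulting even form $P_0$ equals $P'$ on $V_1\cup V_2$, and it satisfies (7) by (6).

We next match all $G_k$ and $D_k$ of $P'-P_0$ by a sum of products $\varphi_k\tilde x_k$, where $\tilde x_k$ has zero low state at the end of $R$. These products vanish on $V_1\cup V_2$. By (6), the task is to prescribe the quantities $\sum M\tilde M$ and $\sum u\tilde u$, summed over the products, after each sweep. They vanish at both ends of $R$, which by (7) agrees with the required values.

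It remains to prescribe both quantities after sweeps $k\le32$, and the first after sweeps 33, 34 and 35. Proceed in increasing order of $k$. The wave $\varphi_k$ has zero outputs before sweep $k$, and $u=M=-2$ just after it. By the reversed form of Lemma 3.9(a), the values $\tilde u,\tilde M$ at that instant are arbitrary if $k\le32$, and $\tilde M$ is arbitrary if $k\le35$. So the required $\tilde x_k$ exist.

*Step 2: the odd form on $V_1\cup V_2$.* Call a flat low state *stationary* if it satisfies (8). By (5), such a state is unchanged by $W^{-1}$. It has value $q^{i-1}C^b$ at all exits of level $(b,i)$ in $V_2$, and $q^{-i}(C^b+u^b)$ at all entries. For any one branch, $C^b$ and $u^b$ can be chosen freely.

The state $\eta_0$ is stationary. Working upwards in $i$, we can therefore choose stationary states $\eta_{b,i}$ such that

$$y_0\eta_0+\sum_{b,\,i\le l}y_{b,i}\eta_{b,i}=c\quad\text{on }V_2.$$

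Continue $x_0$ as in the definition of $\eta_0$. By Lemma 3.9(b), continue each $x_{b,i}$ so that its low states at the two ends of $R$ add up to $\eta_{b,i}$. The resulting odd form equals $Q$ on $V_1$ and $c-Q$ on $V_2$. By (6), it has the same $G_k$ as $Q'$.

*Step 3: the vertices of $R$.* In each of the two cases, let $F$ be the target minus the form constructed so far. It vanishes on $V_1\cup V_2$, all $G_k(F)$ vanish, and in the even case all $D_k(F)$ vanish. Local corrections preserve these properties. On each branch $b$, we make $F$ vanish at the vertices present during $R$, one level at a time from the bottom.

For a low level $i$, take a wave from Lemma 3.9(c). In the odd case multiply it by $y_{b,i}$. In the even case multiply it by the wave with state $z_{b,i}$ at the start of $R$, whose state is $\pm z_{b,i}$ throughout $R$. These products are local at $(b,i)$ and can take the required values.

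For a high level $i$, let $k$ be the sweep of depth $i$ on $b$. Since $F$ already vanishes on the lower levels, only the turning vertices contribute to $G_k(F)$ and $D_k(F)$.

In the even case, it follows that $F$ has equal values at the two turning entries, and equal values at the two turning exits. The forms $y_{b,i}^2$ and $y_{b,i-1}y_{b,i}$ are local at $(b,i)$. Their entry and exit values are $(1,q^2)$ and $(-q,-q)$, so a combination of them matches $F$ at the turning vertices.

In the odd case, the sum of $F$ over the two removed turning vertices equals its sum over the two created ones. For a wave $x$, the local form $y_{b,i}x$ has values $q^i\xi_i$ and $q^i\xi_i'$ at the turning exits, and $-q^i\xi_i-q^{-i}r_i$ and $-q^i\xi_i'-q^{-i}r_i$ at the turning entries. Since $\xi_i,\xi_i',r_i$ are arbitrary, it can match $F$ there.

In both cases, Lemma 3.10 fits the rest of the level.

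*Step 4: the remaining exits.* The residual is now supported on the high opening and closing exits, and Lemma 3.11 removes it. Thus $P'$ is the restriction of an even form and $Q'$ of an odd form, so $W'$ is good. ∎

## 4. Final remarks

In the setting of Han and Neumann, the Nelder–Mead method always converges linearly, and $O(n^2\log n)$ contractions suffice to halve the simplex. Nevertheless, for large $n$, exponentially many reflections can precede the first contraction. The example uses only reflections with parameter 1. It therefore applies for any expansion, contraction and shrink parameters, including the adaptive choice of ref. [4].

Theorem 3.3 is an asymptotic worst-case result in exact arithmetic. We have not optimized the constants 73 and $n_0$, and the open set of initial simplices may be very small. The theorem does not describe typical runs in moderate dimensions, such as those reported in ref. [5].

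Two questions are left unanswered. First, Lemma 3.5 rests on compactness and gives no explicit upper bound for $N(n)$, so we do not know whether $N(n)\le2^{O(n)}$. Second, our example delays the first halving but does not determine the asymptotic rate. It would be interesting to know whether $1-\rho(S_0,n)$ can also be exponentially small.
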